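# The Price of Non-Smoothness in Gradient-Variation Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-variation regret bounds replace the horizon $T$ by the cumulative squared change $V_T$ of the gradients. Under first-order feedback they are usually proved with some form of smoothness. We determine, up to logarithmic factors, the cost of assuming none.

For arbitrary $G$-Lipschitz convex losses on a $d$-dimensional domain of diameter $D$, we obtain expected regret $\widetilde O(D\sqrt{V_T}+GD\,d^{3/4})$ against an oblivious adversary. The learner sees one subgradient per round, at the point it plays, and does not know $V_T$. We prove that the exponent $3/4$ is optimal, even if the learner may place its query anywhere and also sees the function value. With two queries per round the optimal exponent is $1/2$, so a second gradient gives a polynomial advantage. The results carry over to the stochastically extended adversarial model. They concern oracle complexity: the one-gradient algorithm is not computationally efficient.

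## 1 Introduction

In online convex optimization (OCO), a learner picks $x_t$ from a convex compact set $\mathcal X\subseteq\mathbb R^d$ and then pays a convex loss $f_t(x_t)$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$
For $G$-Lipschitz losses and diameter $D$, gradient descent guarantees $O(GD\sqrt T)$ [Zinkevich, 2003]. Chiang et al. [2012] showed that $L$-smooth losses permit a bound of order $D\sqrt{V_T}+LD^2+GD$, where
$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$
Such bounds underlie fast rates in games [Rakhlin and Sridharan, 2013] and guarantees between the stochastic and adversarial regimes [Sachs et al., 2022].

Later work has weakened the smoothness assumption. Xie, Zhao and Zhou [2024] let the smoothness grow with the gradient norm. Their bound depends on the largest smoothness constant along the trajectory, and their method uses several gradients per round. They ask whether the gradient at the played point suffices. Zhao et al. [2025] treat Hölder smoothness, with a bound that returns to $GD\sqrt T$ for non-smooth losses.

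Some smoothness is commonly considered necessary, because of an argument of Yang et al. [2014]. Constant regret on a fixed non-smooth loss would contradict the oracle lower bound for convex minimization. However, that lower bound needs a dimension that grows with $T$. This leaves a quantitative question: *what does it cost to drop smoothness altogether, and how does the cost depend on the number of gradients per round?*

Call $A$ an achievable *price* if some learner has expected regret at most $\widetilde O(D\sqrt{V_T})+A\cdot GD$ on all convex $G$-Lipschitz losses. Here $\widetilde O$ hides powers of $\log(dT)$. We find the optimal price for every constant number of queries.

| Subgradients per round | Optimal price | Upper bound | Lower bound |
|---|---|---|---|
| one | $\widetilde\Theta(d^{3/4})$ | Theorem 2 | Theorem 3 |
| two, or any larger constant | $\widetilde\Theta(d^{1/2})$ | Theorem 1 | Proposition 1 |

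The first row is the main result, and the second is the baseline for comparison. For globally smooth losses, one gradient already gives the optimal dependence on $V_T$ with a dimension-free additive term. Without smoothness, the two feedback models differ by a factor $d^{1/4}$.

Section 2 gives the setup and the baseline. Section 3 treats one-gradient feedback, and Section 4 gives an application. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Gradient-Variation Online Learning without Smoothness

### 2.1 Problem Setup: Assumptions and Feedback

**Assumption 1 (bounded domain).** The set $\mathcal X\subseteq\mathbb R^d$ is convex and compact, with diameter at most $D$.

**Assumption 2 (Lipschitz convex losses).** The losses are convex on $\mathcal X$ and fixed before the game. Each comes with a measurable choice of subgradients $\nabla f_t$ satisfying $\|\nabla f_t(x)\|\le G$. The variation $V_T$ is defined with this choice.

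The learner knows $\mathcal X$, $G$ and $T\ge2$, but not $V_T$. It queries $f_t$ only after playing $x_t$.

In the algorithms we normalize $G=D=1$. Passing to the affine hull if necessary, we assume that $\mathcal X$ has nonempty interior and centroid $0$. We write $\|a\|_M^2=a^\top Ma$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Algorithmic Framework

Both algorithms work in short epochs. They maintain a cumulative surrogate loss $U$ and a potential $\Phi(U)$, which is a smoothed version of $\max_x(-U(x))$. The potential induces a distribution $p$ over comparators. We write
$$\hat x=\mathbb E_p[x],\qquad v=v(x)=x-\hat x,\qquad \Sigma=\mathbb E_p[vv^\top].$$
An epoch plays around $\hat x$ and produces a surrogate $\ell$, which is added to $U$. We seek two properties.

- **Validity:** the regret of the epoch against $u$ is at most $-\ell(u)$.
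- **Stability:** the increase $\Phi(U+\ell)-\Phi(U)$ is controlled by the variation within the epoch.

The increase of the potential is $-\mathbb E_p\ell$ plus a second-order term. We use convexity to make $\mathbb E_p\ell$ large enough to cancel that term.

### 2.3 A Baseline with Two Gradients per Round

Let $p\propto\exp(-(U(x)+\lambda\|x\|^2/2)/\tau)$ on $\mathcal X$. An epoch has two rounds, with losses $f$ and $f'$.

1. Play $\hat x$ and query $g=\nabla f(\hat x)$.
2. Play $\hat x-w$, where $w=\beta\Sigma g/\tau$. Query $g'=\nabla f'(\hat x)$ and $g''=\nabla f'(\hat x-w)$.

The surrogate is
$$\ell(x)=\langle g,v\rangle+\langle g'',w\rangle+\max\{\langle g',v\rangle,\langle g'',v\rangle\}.\tag{1}$$
If $g''$ is close to $g$, the step $-w$ pays for the second-order term. If $g''$ is far from $g'$, the maximum has a large mean under $p$ and pays instead.

**Theorem 1.** *Under Assumptions 1–2, with the tuning in Appendix B.1, this deterministic algorithm satisfies*
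$$\mathrm{Reg}_T\le C\Big(D\sqrt{V_T}+GD\sqrt{d\log(2T)}\Big).$$

The following version of the classical bound of Nemirovski and Yudin [1983] shows that the additive term is nearly optimal.

**Proposition 1.** *Let $\mathcal X$ be the unit ball, with $T\ge d\ge2$. Every randomized learner making $K$ queries per round has expected regret at least $cG\sqrt d/(K\log d)$ on some sequence with $V_T=0$.*

## 3 Optimal Price under One-Gradient Feedback

### 3.1 Key Challenges and Main Ideas

The maximum in (1) is valid because both planes support the same function. With one query per round they come from different functions. The resulting bias is linear in the change of the loss, whereas we can afford only its square. Three ideas overcome this.

**Randomized probes.** We play a Gaussian perturbation of $\hat x$ and reweight the observed supporting plane differently for each comparator. The surrogate is then valid in expectation. It is no longer convex, so $p$ is no longer log-concave, and we need a different potential.

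**Symmetry of the Hessian.** The distribution $p$ can now have directions of large variance, in which errors in the gradient are amplified. At most $\sqrt d$ eigenvalues of $\Sigma$ exceed $d^{-1/2}$. For these directions we estimate the transposed entries of the smoothed Hessian. That is, we perturb along the wide direction and read the response along a narrow one.

**A chain of probes.** A probe may expose a new large gradient difference, which has its own second-order cost. The next probe is aimed at that difference and recovers the cost. The chain stops at a geometric random time.

### 3.2 A Potential for Non-Convex Surrogates

Let $n=C_0\lceil\log(2dT)\rceil$ for a sufficiently large integer constant $C_0$. Given a step size $\varepsilon\le\varepsilon_0:=d^{-3/4}n^{-5}$, set
$$\beta=n^3,\qquad \rho=\varepsilon\sqrt d,\qquad \tau=n^{10}\rho,\qquad \mu=n/\rho.$$
Fix a finite, affinely spanning set $\mathcal N\subset(1-1/T)\mathcal X$ such that every point of $\mathcal X$ is within $2/T$ of $\mathcal N$. A volume bound lets us take $\log|\mathcal N|\le dn$.

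Write $\tilde x=(1,x)$, and $q_Q(x)=\tilde x^\top Q\tilde x$ for a symmetric matrix $Q$. For $U:\mathcal N\to\mathbb R$ and a standard Gaussian $Z\in\mathbb R^d$, define
$$W(U)=\mathbb E_Z\,\tau\log\sum_{x\in\mathcal N}e^{(\mu\langle Z,x\rangle-U(x))/\tau},\qquad
\Phi(U)=\min_Q\Big\{W(U+q_Q)+\tfrac1\varepsilon\operatorname{tr}e^{\varepsilon Q}\Big\}.\tag{2}$$
At the minimizer $Q$, let
$$p_Z(x)\propto e^{(\mu\langle Z,x\rangle-U(x)-q_Q(x))/\tau},\qquad p=\mathbb E_Z\,p_Z.$$
This also specifies a joint law of $(Z,x)$. We use the following objects.

- Let $s_1\ge\dots\ge s_d$ and $e_1,\dots,e_d$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. Coordinates below refer to this basis.
- Let $k\le\sqrt d$ be the number of eigenvalues above $d^{-1/2}$, and let $\Pi$ project onto $e_1,\dots,e_k$.
- Let $\Gamma_0=\mathbb E_Z\operatorname{Cov}(p_Z)/\tau$. Obtain $\Gamma$ by capping its eigenvalues at $\varepsilon$, so that $\Gamma=\Gamma_0H$ with $\|H\|\le1$.

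The local norm is given by
$$\Lambda=\Gamma+\rho\,\Sigma(I-\Pi)\preceq2\varepsilon I.$$
For $\|\kappa\|\le2$, define
$$\theta^\circ_\kappa(x)=\mu^{-1}\,\mathbb E[\langle Z,H\kappa\rangle\mid x]+\rho\langle(I-\Pi)\kappa,v\rangle,$$
and let $\theta_\kappa$ be $\theta^\circ_\kappa$ clipped to $[-4\rho,4\rho]$. Lemma 2 shows that $\mathbb E_p[\theta_\kappa v]\approx\Lambda\kappa$. Thus a uniformly small reweighting of $p$ moves its mean by $\Lambda\kappa$.

### 3.3 Probes and Their Surrogates

Let $g_1$ be the gradient observed at $\hat x$ in the first round of the epoch. A *probe with input $\kappa$* sets
$$w=\beta\Lambda\kappa,\qquad b=\frac{\|\kappa\|_\Lambda}{n\sqrt\varepsilon}.$$
It draws independent standard Gaussians $N_0,\dots,N_k$ and plays
$$y=\hat x+N_0w+b\sum_{j\le k}N_js_je_j.$$
On observing $g=\nabla f_t(y)$, it puts $\Delta=g-g_1$ and
$$A(x)=\beta\theta_\kappa(x)\Big(N_0\langle\Delta,(I-\Pi)v\rangle+\langle\Delta,w\rangle\sum_{i\le k}\frac{N_iv_i}{b\,s_i}\Big).$$
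It also forms the matrix $P$ with entries
$$P_{ij}=b\,\Delta_iN_j\cdot\begin{cases}1+s_i/s_j,& j<i\le k,\\ 1,& i=j\le k\ \text{ or }\ j\le k<i,\end{cases}$$
and all other entries zero. If $b=0$, we take $A=0$ and $P=0$. The surrogate of the round is
$$\ell_t(x)=\langle g,v\rangle+4\big(A(x)+v^\top Pv\big)-2\langle\Delta,y-\hat x\rangle.\tag{3}$$

### 3.4 Overall Algorithm and Regret Guarantee

**Algorithm 1.** Start with $\varepsilon=\varepsilon_0$ and $U=0$. Repeat the following epoch, whose rounds are numbered $1,\dots,n$. Write $g_t$ for the gradient observed in round $t$.

1. Compute $p,\hat x,\Lambda$ from $U$, and keep them fixed during the epoch.
2. In round 1, play $\hat x$.
3. In round 2, probe with input $g_1$. Let $w_2=\beta\Lambda g_1$.
4. In rounds $t=3,\dots,n-2$: if round $t-1$ was a probe, then with probability $1/2$ probe with input $g_{t-1}-g_1$. In all other cases play $\hat x$.
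5. In the last two rounds, play $\hat x$ and $\hat x-w_2/4$ in uniformly random order. Call the gradients observed at these points $g^\circ$ and $g^*$, respectively.
6. Use (3) for probe rounds and $\ell_t(x)=\langle g_t,v\rangle$ for the other rounds $t\le n-2$. Add to $U$ the function
$$\ell(x)=\sum_{t\le n-2}\ell_t(x)+2\langle g^\circ,v\rangle+\tfrac14\langle g^*,w_2\rangle.$$
7. If $\Phi(U)>\Phi(0)+n/\varepsilon$, halve $\varepsilon$ and reset $U=0$.

If a probe draws some $|N_j|>n$ or a point $y\notin\mathcal X$, the epoch is *aborted*. The learner then plays $\hat x$ for the rest of the epoch and uses $\ell=0$. When fewer than $n$ rounds remain, it plays arbitrarily.

**Theorem 2.** *Under Assumptions 1–2, Algorithm 1 observes only $\nabla f_t(x_t)$ in round $t$, and satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le C\Big(D\sqrt{V_T}\,\log^{5/2}(2dT)+GD\,d^{3/4}\log^6(2dT)\Big).$$

The exponent comes from (2). The Gaussian perturbation costs about $\sqrt d/\rho$ and the entropy costs about $d\rho$. These balance at $\rho\approx d^{-1/4}$.

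**Remark 1.** For the generalized smooth losses of Xie et al. [2024], this bound does not depend on the link function. Unlike their convex bound, it depends on $d$ and requires knowledge of $G$.

### 3.5 A Matching Lower Bound

**Theorem 3.** *There are absolute constants $c,d_0>0$ with the following property. Let $\mathcal X$ be the unit ball in dimension $d\ge d_0$, let $2\le m\le\sqrt d/2$ be an integer, and let $T\ge dm$. Consider any randomized learner that, after playing $x_t$, obtains the value and subgradient of $f_t$ at one point of its choice. Then some sequence satisfying Assumption 2 has*
$$V_T\le G^2m^3\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}_T]\ge\frac{cG\sqrt{dm}}{\log d}.$$
*Consequently, suppose that a learner guarantees $\mathbb E[\mathrm{Reg}_T]\le\alpha D\sqrt{V_T}+A\cdot GD$ at some horizon $T\ge d^{3/2}$, where $D=2$ and $1\le\alpha\le c\sqrt d/(8\log d)$. Then*
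$$A=\Omega\Big(\frac{d^{3/4}}{\sqrt\alpha\,\log^{3/2}d}\Big).$$

The hard losses confine the learner near the graph of a hidden matrix and force it to move in $m$ successive new directions. Following the graph requires about $dm$ bits of information. A changing linear term masks the rows of the matrix, so each query yields only $O(\log d)$ bits. Two queries to the same loss could cancel this mask.

## 4 Application: The Stochastically Extended Adversarial Model

We consider the model of Sachs et al. [2022] with independent losses, drawn from distributions fixed in advance. Put $\nabla F_t(x)=\mathbb E\nabla f_t(x)$. As in Xie et al. [2024], define
$$\tilde\sigma_{1:T}^2=\sum_{t=1}^T\mathbb E\sup_x\|\nabla f_t(x)-\nabla F_t(x)\|^2,\qquad
\Sigma_{1:T}^2=\sum_{t=2}^T\sup_x\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2.$$

**Corollary 1.** *If the sampled losses are convex with subgradients bounded by $G$, Algorithm 1 has expected regret*
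$$\widetilde O\big(D(\tilde\sigma_{1:T}+\Sigma_{1:T})+GD\,d^{3/4}\big).$$
*No learner with one query per round achieves such a bound with a smaller exponent of $d$.*

## 5 Conclusion

Gradient-variation regret can be obtained without smoothness at an additive cost that depends on the dimension. Up to logarithms, this cost is $GD\,d^{3/4}$ with one gradient per round and $GD\sqrt d$ with two.

We do not know whether the exponent $3/4$ can be attained in polynomial time. We also do not determine the one-query minimax regret for a prescribed variation budget $V\ll d^{3/2}$, in units where $G=D=1$. In that range Theorem 3 gives $\widetilde\Omega(\sqrt d\,V^{1/6})$, which we conjecture is tight for $V\ge1$.

## A Related Work

**Gradient-variation online learning.** Recent universal, dynamic and unconstrained guarantees assume smooth losses [Yan et al., 2024; Yu and Zhao, 2026; Zhao et al., 2026]. Implicit updates avoid smoothness but use the whole loss function [Jacobsen and Cutkosky, 2022; Bai et al., 2022].

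**Dimension in place of smoothness.** MetaGrad has regret $O(d\log T)$ on a fixed non-smooth loss [van Erven and Koolen, 2016]. Marsden et al. [2025] study how noise and dimension interact in offline non-smooth optimization.

**Sources of the techniques.**

- The potential (2) combines exponential weights, perturbed leaders [Kalai and Vempala, 2005] and matrix exponentiated gradient [Tsuda et al., 2005].
- The Gaussian shift argument is familiar from privacy-based analyses [Abernethy et al., 2019].
- Taking the optimistic gradient at an intermediate point follows the extragradient method and Xie et al. [2024].
- Perturbation estimators, reweighted surrogates and Gaussian Hessian estimates come from bandit convex optimization [Flaxman et al., 2005; Bubeck et al., 2017; Lattimore and György, 2023].
- Marsden et al. [2022] use a sup-norm barrier with a hidden matrix in their memory lower bounds.

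## B Omitted Details for Section 2

### B.1 Proof of Theorem 1

Take $\tau=C_2/\lambda$. The constant $\beta$, and then $C_2$, will be chosen large. Let
$$\Phi(U)=\tau\log\Big(\frac1{\operatorname{vol}\mathcal X}\int_{\mathcal X}e^{-(U(x)+\lambda\|x\|^2/2)/\tau}\,dx\Big).$$
Since $U$ is convex, Fact 1 in Appendix E gives $\Gamma:=\Sigma/\tau\preceq I/\lambda$.

**Feasibility.** By Fact 2, $\max_{x\in\mathcal X}\langle a,v\rangle\ge c\|a\|_\Sigma$ for every $a$. Also $|\langle a,w\rangle|\le\beta\|a\|_\Sigma/\sqrt{C_2}$. Hence $\hat x-w\in\mathcal X$.

**Validity.** Convexity gives $f(u)-f(\hat x)\ge\langle g,u-\hat x\rangle$. Applying convexity either directly or through $\hat x$ gives
$$f'(u)-f'(\hat x-w)\ge\langle g'',w\rangle+\max\{\langle g'',u-\hat x\rangle,\langle g',u-\hat x\rangle\}.$$

**Stability.** Put $e=g'-g$ and $\kappa=g'-g''$. Then $\mathbb E_p\ell=\langle g'',w\rangle+\frac12\mathbb E_p|\langle\kappa,v\rangle|$. The increase of the potential equals $\tau\log\mathbb E_pe^{-\ell/\tau}$. By $e^{-z}\le1-z+z^2e^{|z|}$ and Fact 2, it is at most
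$$-\langle g'',w\rangle-c\|\kappa\|_\Sigma+C\big(\|g\|_\Gamma^2+\|e\|_\Gamma^2+\|\kappa\|_\Gamma^2\big).$$
Moreover,
$$\langle g'',w\rangle\ge\tfrac\beta2\|g\|_\Gamma^2-\beta\|e\|_\Gamma^2-\beta\|\kappa\|_\Gamma^2,\qquad
\|\kappa\|_\Sigma\ge\tfrac12\sqrt{C_2}\,\|\kappa\|_\Gamma^2.$$
For large $\beta$ and $C_2$, the increase is therefore at most $C\|e\|^2/\lambda$.

**Tuning.** We have $\Phi(0)\le0$. The function $U$ is $T$-Lipschitz, so integrating over $(1-1/T)u+\mathcal X/T$ gives
$$-U(u)\le\Phi(U)+\lambda/2+\tau d\log T+1.$$
Start with $\lambda=\sqrt{d\log(2T)}$. Whenever the sum of $\|e\|^2$ since the last restart exceeds $\lambda^2$, double $\lambda$ and reset $U$. Each stage has regret $O(\lambda)$. The last $\lambda$ is at most $\max\{\sqrt{d\log(2T)},2\sqrt{V_T}\}$, and an unpaired final round costs at most 1. Summing proves the theorem. ∎

### B.2 Proof of Proposition 1

Let every loss be $G\max_i\omega_ix_i$, with $\omega$ uniform on $\{\pm1\}^d$. Its minimum on the ball is $-G/\sqrt d$, and it is negative only when $\operatorname{sign}(x)=-\omega$.

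Let the oracle use the smallest maximizing index, so that each query has at most $2d$ answers. Fix the learner's randomness. After at most $(d-1)/\log_2(2d)$ queries there are at most $2^{d-1}$ transcripts, so the next play has negative loss with probability at most $1/2$.

Thus $\Omega(d/(K\log d))$ rounds each have expected regret at least $G/(2\sqrt d)$. The remaining rounds have nonnegative regret. ∎

## C Omitted Details for Section 3

In C.1–C.3 we assume $(dTn)^{-6}\le\varepsilon\le\varepsilon_0$. A quantity is *negligible*, written $\mathrm{negl}$, if its norm is at most $(dTn)^Ce^{-cn}$, with $c,C$ independent of $C_0$. For large $C_0$, each such quantity below is at most $T^{-2}$.

We will use $\operatorname{tr}\Sigma\le1$ and $\|v\|\le1$, together with the following bounds for a probe with input $\kappa$:
$$\beta\rho\le n^{-2},\qquad \rho\varepsilon d\le n^{-10},\qquad \|\kappa\|_\Lambda^2\le8\varepsilon,\qquad b^2\le8/n^2,\qquad \|w\|\le\beta\sqrt{2\varepsilon}\,\|\kappa\|_\Lambda.\tag{4}$$

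### C.1 Lemma for the Potential

**Lemma 1.**

*(a) $\Phi(U)\ge-U(u)$ for all $u\in\mathcal N$, and $\Phi(0)\le Cn/\varepsilon$.*

*(b) Let $\ell(x)=r+\langle a,v\rangle+\bar A(x)+v^\top\bar Pv$. Suppose that $\|a\|\le n$, $|\bar A|\le\tau/2$, and $\bar P$ is symmetric with $\|\bar P\|\le1/(4\varepsilon)$. Then*
$$0\le\Phi(U+\ell)-\Phi(U)+\mathbb E_p\ell\le C\Big(\|a\|_\Gamma^2+\frac{\mathbb E_p\bar A^2}\tau+\varepsilon\,\mathbb E_p\|\bar Pv\|^2\Big)+\mathrm{negl}.$$

*Proof.* Since $\mathbb EZ=0$, we have $W(U)\ge-U(u)$ for every $u\in\mathcal N$. Averaging over $u$ shows that the objective in (2) is coercive in $Q$, because $\sum_u\tilde u\tilde u^\top\succ0$. Its minimizer satisfies
$$e^{\varepsilon Q}=M:=\mathbb E_p[\tilde x\tilde x^\top].$$

(a) Since $\|\tilde u\|^2\le2$ and $e^s\ge2s$, we have $q_Q(u)\le\varepsilon^{-1}\operatorname{tr}e^{\varepsilon Q}$. This proves the first claim. Taking $Q=-\varepsilon^{-1}\log(d+1)I$ and using (4) gives
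$$\Phi(0)\le\mu\sqrt d+\tau dn+\frac{2\log(d+1)+1}\varepsilon\le\frac{Cn}\varepsilon.$$

(b) The lower bound follows from joint convexity of the objective in $(U,Q)$ and stationarity in $Q$.

For the upper bound, write $a=a_1+a_2$, where $a_1$ is the projection onto the eigenspaces of $\Gamma_0$ with eigenvalue at most $\varepsilon$. Then $\|a\|_\Gamma^2=a_1^\top\Gamma_0a_1+\varepsilon\|a_2\|^2$.

Let $E=[-\hat x\;\;I]$, so that $v=E\tilde x$ and $\|E\|^2\le2$. Up to a constant, $\langle a_2,v\rangle+v^\top\bar Pv$ equals $q_R(x)$, where
$$R=\frac12\begin{pmatrix}0&a_2^\top\\a_2&0\end{pmatrix}+E^\top\bar PE.$$
This matrix satisfies $\|R\|\le1/\varepsilon$ and $\operatorname{tr}(MR^2)=\mathbb E_p\|R\tilde x\|^2\le\|a_2\|^2+4\mathbb E_p\|\bar Pv\|^2$.

We evaluate the objective for $U+\ell$ at $Q-R$. Constants in $\ell$ contribute exactly their first-order term. By Fact 3,
$$\varepsilon^{-1}\operatorname{tr}e^{\varepsilon(Q-R)}\le\varepsilon^{-1}\operatorname{tr}M-\mathbb E_pq_R+\varepsilon\operatorname{tr}(MR^2).$$
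With $U'=U+q_Q$, convexity gives
$$W(U'+\langle a_1,v\rangle+\bar A)\le\tfrac12W(U'+2\langle a_1,v\rangle)+\tfrac12W(U'+2\bar A).$$
From $e^{-z}\le1-z+z^2$ on $[-1,1]$,
$$W(U'+2\bar A)\le W(U')-2\mathbb E_p\bar A+4\mathbb E_p\bar A^2/\tau.$$

Finally, let $F(s)=W(U'+s\langle a_1,v\rangle)$. Then $F'(0)=0$ and
$$F''(s)=\tau^{-1}\,\mathbb E_Z\operatorname{Var}_{p_{Z-sa_1/\mu}}\langle a_1,x\rangle.$$
For $s\in[0,2]$, the density of $Z-sa_1/\mu$ is at most $e$ times that of $Z$ on the set $\{z:|\langle a_1,z\rangle|\le\mu/2\}$. The complement has negligible probability under the shifted law, since $\mu/\|a_1\|\ge n^5$. Hence $F''(s)\le e\,a_1^\top\Gamma_0a_1+\mathrm{negl}$. Adding these estimates proves (b). ∎

### C.2 Lemmas for a Probe

Fix a probe with input $\kappa$, and define
$$\vartheta(x)=\beta\theta_\kappa(x)N_0+b\sum_{j\le k}N_jv_j.$$
By (4), for each $x$ this is a centered Gaussian with variance at most $9/n^2$.

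**Lemma 2.** *We have $\mathbb E_p[\theta_\kappa v]=\Lambda\kappa+\mathrm{negl}$. The points $\hat x\pm w/2$ lie in $\mathcal X$, and the probe aborts with negligible probability.*

*Proof.* The Jacobian of $Z\mapsto\mathbb E_{p_Z}x$ is $\mu\operatorname{Cov}(p_Z)/\tau$. Gaussian integration by parts gives $\mathbb E[vZ^\top]=\mu\Gamma_0$. Therefore $\mathbb E_p\theta^\circ_\kappa=0$ and $\mathbb E_p[\theta_\kappa^\circ v]=\Lambda\kappa$. By conditional Jensen,
$$\mathbb E_p|\theta_\kappa^\circ-\theta_\kappa|\le\mu^{-1}\mathbb E\big(|\langle Z,H\kappa\rangle|-2n\big)_+=\mathrm{negl}.$$
This proves the first claim.

Suppose that $\mathbb E_p\psi=0$, and put $\eta=\mathbb E_p(|\psi|-1)_+$. Split $1+\psi$ into its positive and negative parts. By Fact 4,
$$\hat x+\mathbb E_p[\psi v]=\mathbb E_p[(1+\psi)x]\in\big((1-1/T)(1+\eta)+d\eta\big)\mathcal X.$$
This point lies in $\mathcal X$ whenever $\eta\le1/((d+1)T)$.

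The choice $\psi=\pm\beta\theta^\circ_\kappa/2$ gives $\hat x\pm w/2$, with $\eta$ negligible. The choice $\psi=\vartheta+\beta(\theta_\kappa^\circ-\theta_\kappa)N_0$ gives $y$, with $\mathbb E_N\eta$ negligible. Markov's inequality and Gaussian tails finish the proof. ∎

**Ideal epochs.** Extend each loss to $\mathbb R^d$ by $x\mapsto\min_{z\in\mathcal X}\{f(z)+\|x-z\|\}$. The extension is convex and 1-Lipschitz, and it retains the chosen subgradients on $\mathcal X$.

An *ideal* epoch uses these extensions and never aborts. By Lemma 2, it agrees with the actual epoch except with negligible probability. Its regret and $\max_x|\ell(x)|$ have second moments at most $(dTn)^C$. Here we use $\|w\|/b\le\sqrt2\,n^4\varepsilon$. By Cauchy–Schwarz, passing between the two epochs changes expectations of these quantities negligibly. We compute with ideal epochs until we say otherwise.

For a probe of the loss $f$, put
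$$J=\mathbb E_Nf(y)-f(\hat x)\ge0,\qquad \gamma=f(\hat x)-f(y)-\langle g,\hat x-y\rangle\ge0.$$
Then $\mathbb E_N\langle\Delta,y-\hat x\rangle=J+\mathbb E_N\gamma$.

**Lemma 3.** *Conditionally on the past, for every $u\in\mathcal N$,*
$$\mathbb E_Nf(y)-f(u)\le-\mathbb E_N\ell_t(u)+\mathrm{negl},\tag{5}$$
$$\mathbb E_N\mathbb E_p\ell_t=2J+2\mathbb E_N\gamma+\mathrm{negl},\tag{6}$$
$$2J\ge f(\hat x+w/2)+f(\hat x-w/2)-2f(\hat x).\tag{7}$$

*Proof.* The function $F(N)=f(y)$ is convex and Lipschitz. Almost everywhere, $\partial_0F=\langle g,w\rangle$ and $\partial_iF=bs_i\langle g,e_i\rangle$.

The quantity $\mathbb E[N_i\partial_jF]=\mathbb E[(N_iN_j-\mathbf 1_{i=j})F]$ is symmetric in $i$ and $j$. Since $\mathbb EN=0$, we may replace $g$ by $\Delta$. For $1\le i,j\le k$ this gives
$$\mathbb E[N_i\langle\Delta,w\rangle]=bs_i\,\mathbb E[N_0\Delta_i],\qquad s_i\,\mathbb E[N_j\Delta_i]=s_j\,\mathbb E[N_i\Delta_j].$$
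Substituting into the definitions of $A$ and $P$,
$$\mathbb E_N[A(x)+v^\top Pv]=\mathbb E_N[\vartheta(x)\langle\Delta,v\rangle]=\mathbb E_N[\vartheta(x)\langle g,v\rangle].\tag{8}$$
When $b=0$, all three expressions vanish.

By Lemma 2, $\mathbb E_p[\vartheta v]=y-\hat x+N_0\cdot\mathrm{negl}$. Averaging (8) over $p$ and using (3) proves (6).

For (5), convexity gives
$$f(u)-f(\hat x)+\gamma-\langle g,u-\hat x\rangle\ge0.$$
Multiply by $1+4\vartheta(u)$, which has mean one and lies in $[0,2]$ except with negligible probability. Taking expectations,
$$f(u)-f(\hat x)+2\mathbb E_N\gamma\ge\mathbb E_N\big[(1+4\vartheta(u))\langle g,u-\hat x\rangle\big]-\mathrm{negl}.$$
By (8), the expectation on the right equals $\mathbb E_N\ell_t(u)+2J+2\mathbb E_N\gamma$. Since $J\ge0$, (5) follows.

For (7), apply Jensen's inequality conditionally on the sign of $N_0$. Then use $\mathbb E|N_0|\ge1/2$ and the fact that $f(\hat x+sw)+f(\hat x-sw)$ is nondecreasing for $s\ge0$. ∎

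### C.3 Lemma for an Epoch

Let $V^{\rm ep}$ be the gradient variation within the epoch, and let $X=\Phi(U+\ell)-\Phi(U)$.

**Lemma 4.** *Conditionally on the past, an actual epoch satisfies the following.*

*(a) Its expected regret against any $u\in\mathcal N$ is at most $-\mathbb E\ell(u)+\mathrm{negl}$.*

*(b) $|X|\le Cn$, and $\mathbb Ee^{\varepsilon X}\le\exp(C_1n^4\varepsilon^2V^{\rm ep}+T^{-2})$ for an absolute constant $C_1$.*

*Proof.* (a) Use (5) in probe rounds and convexity in the other rounds $t\le n-2$. The regret in the last two rounds is at most
$$-\langle\nabla f_{n-1}(\hat x)+\nabla f_n(\hat x),u-\hat x\rangle-\tfrac14\langle g^*,w_2\rangle.$$
By the random ordering, $2g^\circ$ is unbiased for the sum of these two gradients.

(b) Let $\delta\le2$ be the supremum of $\|\nabla f_s(x)-\nabla f_t(x)\|$ over $x\in\mathcal X$ and rounds $s,t$ of the epoch. Then $\delta^2\le nV^{\rm ep}$. Integration along segments shows that each $f_s-f_t$ is $\delta$-Lipschitz on $\mathcal X$.

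Let $I_t$ indicate a probe in round $t$, and give the quantities of that probe the subscript $t$. Define
$$c_1=\|g_1\|_\Lambda^2,\qquad c_t=\|g_t-g_1\|_\Lambda^2\ \ (t\ge2),\qquad S=c_1+\sum_{t=2}^{n-2}I_tc_t\le8n\varepsilon.$$
The input of a probe in round $t$ has squared $\Lambda$-norm $c_{t-1}$. By (4),
$$\delta\|w_t\|\le\beta c_{t-1}/8+4\beta\varepsilon\delta^2.\tag{9}$$

**Step 1: the mean of the surrogate.** Consider a probe in round $t\ge3$. The supporting planes of $f_{t-1}$ at $y_{t-1}$ and at $\hat x$ give
$$f_{t-1}(\hat x+w_t/2)\ge f_{t-1}(\hat x)-\gamma_{t-1}+\tfrac12\langle g_{t-1},w_t\rangle,$$
$$f_{t-1}(\hat x-w_t/2)\ge f_{t-1}(\hat x)-\tfrac12\langle g_1,w_t\rangle-\tfrac\delta2\|w_t\|.$$
Add these inequalities, and replace $f_{t-1}$ by $f_t$ at a cost of $\delta\|w_t\|$. We have $\langle g_{t-1}-g_1,w_t\rangle=\beta c_{t-1}$. Hence (7) and (9) give
$$2J_t\ge\beta c_{t-1}/4-\gamma_{t-1}-8\beta\varepsilon\delta^2.\tag{10}$$

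Next, let $f^*$ be the loss on which $g^*$ is observed, and abbreviate $w=w_2$. Then
$$\begin{aligned}
-\tfrac14\langle g^*,w\rangle&\le f^*(\hat x-w/2)-f^*(\hat x-w/4)\\
&\le f_2(\hat x-w/2)-f_2(\hat x-w/4)+\delta\|w\|/4\\
&\le2J_2-\tfrac14\langle\nabla f_2(\hat x),w\rangle+\delta\|w\|/4\\
&\le2J_2-\beta c_1/8+4\beta\varepsilon\delta^2.
\end{aligned}\tag{11}$$
The third line uses (7) and the supporting plane of $f_2$ at $\hat x$. The fourth uses $\|\nabla f_2(\hat x)-g_1\|\le\delta$ and (9).

Sum (6) over the probes, and insert (10) and (11). The terms $2J_2$ cancel. Each $-\gamma_{t-1}$ is absorbed by the contribution of the preceding probe, since $I_t\le I_{t-1}$. The stopping rule gives
$$\mathbb E[I_tc_{t-1}]=\tfrac12\mathbb E[I_{t-1}c_{t-1}]\ \ (3\le t\le n-2),\qquad \sum_{t\ge3}\mathbb EI_t\le1,\qquad \mathbb EI_{n-2}=2^{4-n}.$$
Therefore
$$\mathbb E[\mathbb E_p\ell]\ge\tfrac\beta8\,\mathbb ES-12\beta\varepsilon\delta^2-\mathrm{negl}.\tag{12}$$
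This also holds for the actual epoch, where we set $S=0$ upon abortion.

**Step 2: the second-order terms.** Consider an actual epoch that is not aborted, so that all $|N_j|\le n$. Its surrogate has the form in Lemma 1(b), with
$$a=\sum_{t\le n-2}g_t+2g^\circ,\qquad \bar A=4\sum_tI_tA_t,\qquad \bar P=2\sum_tI_t(P_t+P_t^\top).$$

*Linear part.* We have $\|a\|\le n$. Every gradient observed at $\hat x$ is within $\delta$ of $g_1$, so
$$\|a\|_\Gamma^2\le\|a\|_\Lambda^2\le Cn^2(S+\varepsilon\delta^2).$$

*Bounded part.* Cauchy–Schwarz in the $\Lambda$-norm gives
$$|\langle\Delta_t,w_t\rangle|/b_t\le n^4\sqrt{\varepsilon c_t}\le3n^4\varepsilon.$$
Since $k\le\sqrt d$ and $s_i>d^{-1/2}$ for $i\le k$,
$$\Big|\sum_{i\le k}\frac{N_iv_i}{s_i}\Big|\le nd^{3/4},\qquad
\mathbb E_p\Big(\sum_{i\le k}\frac{N_iv_i}{s_i}\Big)^2=\sum_{i\le k}\frac{N_i^2}{s_i}\le n^2d.$$
Also $\mathbb E_p\langle\Delta_t,(I-\Pi)v\rangle^2\le c_t/\rho$. It follows that $|A_t|\le20n^4\rho$ and
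$$\mathbb E_pA_t^2\le32\beta^2\rho^2\big(n^2c_t/\rho+n^{10}\varepsilon d\,c_t\big)\le64n^8\rho\,c_t.$$
Thus $|\bar A|\le\tau/2$ and $\mathbb E_p\bar A^2/\tau\le CS$.

*Quadratic part.* We have $\|P_t\|_F\le4b_tn\sqrt k\le12d^{1/4}$, so $\|\bar P\|\le1/(4\varepsilon)$. Every nonzero entry $(P_t)_{ij}$ has $s_i\le s_j$. Hence
$$\mathbb E_p\big(\|P_tv\|^2+\|P_t^\top v\|^2\big)=\sum_{i,j}(P_t)_{ij}^2(s_i+s_j)\le8b_t^2\|\Delta_t\|^2\sum_{j\le k}N_j^2s_j\le\frac{32c_{t-1}}\varepsilon.$$
So $\varepsilon\,\mathbb E_p\|\bar Pv\|^2\le CnS$.

Lemma 1 now gives
$$0\le X+\mathbb E_p\ell\le Cn^2(S+\varepsilon\delta^2)+\mathrm{negl}\le1.\tag{13}$$

**Step 3: the exponential moment.** The same bounds give
$$|\mathbb E_pA_t|\le C\sqrt{c_t/\varepsilon},\qquad
|\mathbb E_pv^\top P_tv|+\|y_t-\hat x\|+\|w_t\|\le C\sqrt{c_{t-1}/\varepsilon}.$$
Consequently $(\mathbb E_p\ell)^2\le CnS/\varepsilon\le Cn^2$. This bound and (13) hold trivially for aborted epochs. In particular, $|X|\le Cn\le1/\varepsilon$.

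Apply $e^z\le1+z+z^2$ with $z=\varepsilon X$, and use (12) and (13):
$$\mathbb Ee^{\varepsilon X}\le1+\varepsilon\big(-\beta/8+Cn^2\big)\mathbb ES+Cn^3\varepsilon^2\delta^2+\mathrm{negl}.$$
Since $\beta=n^3$, the coefficient of $\mathbb ES$ is negative. The bound $\delta^2\le nV^{\rm ep}$ completes the proof. ∎

### C.4 Proof of Theorem 2

A *stage* consists of the epochs that use one value of $\varepsilon$. Let $\varepsilon_*$ be the largest number $2^{-i}\varepsilon_0$, with integer $i\ge0$, such that $C_1n^4\varepsilon_*^2V_T\le n/2$. Then
$$1/\varepsilon_*\le C\big(n^5d^{3/4}+n^{3/2}\sqrt{V_T}\big).$$
Since $V_T\le4T$, we have $\varepsilon_*\ge(dTn)^{-6}$. The preceding lemmas therefore apply to every stage with $\varepsilon\ge\varepsilon_*$.

In the stage with step size $\varepsilon_*$, Lemma 4(b) shows that
$$\exp\Big(\varepsilon_*(\Phi(U)-\Phi(0))-\sum\big(C_1n^4\varepsilon_*^2V^{\rm ep}+T^{-2}\big)\Big)$$
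is a nonnegative supermartingale. The sum runs over the epochs of the stage completed so far. By the maximal inequality, the stage triggers a restart with probability at most $e^{1-n/2}$. All later rounds therefore contribute $O(1)$ to the expected regret.

Let $u\in\mathcal N$ be within $2/T$ of a best fixed decision. Using $u$ as the comparator changes the regret by at most 2. At the end of any stage with $\varepsilon\ge\varepsilon_*$, the restart rule and Lemmas 1(a) and 4(b) give
$$-U(u)\le\Phi(U)\le\Phi(0)+n/\varepsilon+Cn\le Cn/\varepsilon.$$
Whether an epoch belongs to these stages is determined before it begins, so we may sum Lemma 4(a) over them. Including the fewer than $n$ leftover rounds,
$$\mathbb E[\mathrm{Reg}_T]\le Cn/\varepsilon_*+Cn\le C\big(n^{5/2}\sqrt{V_T}+n^6d^{3/4}\big).$$
Restoring $G$ and $D$ proves the theorem. ∎

### C.5 Proof of Theorem 3

**Construction.** Put
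$$q=\lfloor d/2\rfloor,\qquad r=\Big\lfloor\frac q{50(\log(2q)+10)}\Big\rfloor,\qquad T_0=mr.$$
For a point $x$, let $z$ be its first $m$ coordinates multiplied by $\sqrt{2m}$. Let $y$ be its next $q$ coordinates multiplied by $\sqrt{8qm}$.

Draw independently a uniform matrix $B\in\{\pm1\}^{q\times m}$, a uniform vector $\omega\in\{\pm1\}^m$, and vectors $\xi_t\in\mathbb R^m$. The coordinates of the $\xi_t$ are independent, with density
$$\varphi(s)=m^{-1/2}\cos^2\Big(\frac{\pi s}{2\sqrt m}\Big)\quad\text{on }[-\sqrt m,\sqrt m].$$
There are $m$ phases of $r$ rounds each. In phase $j$, use
$$f_t(x)=h_j(x)+\langle\xi_t,z\rangle,\qquad h_j(x)=\|y-Bz\|_\infty+\sqrt m\,\|z_{\le j}-\omega_{\le j}\|.$$
After round $T_0$, the losses are zero. For the sup-norm term, the oracle uses the first maximizing signed row in a fixed order.

The subgradients have norm at most $\sqrt{8qm+18m^3}\le G_0:=6\sqrt{qm}$, since $m^2\le q$. Within the first $T_0$ rounds, consecutive subgradients at any point differ by at most $4m\sqrt{2m}$. Therefore
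$$V_T\le32m^3T_0+G_0^2\le m^3G_0^2.$$
We will show that the expected regret is at least $T_0/32$.

**Information about $B$.** Let $\mathcal H$ consist of $\omega$, the learner's randomness and all answers.

Given $\omega$ and the query, an answer is determined by a signed index $(i,\sigma)$ and the vector $\xi_t-\sigma B_i$, where $B_i$ is the $i$-th row. This includes the function value, because the sup-norm and noise terms are positively homogeneous.

The signed index carries at most $\log(2q)$ nats and is independent of $\xi_t$. Each coordinate of the vector is an independent use of a binary-input channel with output densities $\varphi_\pm=\varphi(\cdot\mp1)$. Bounding relative entropy to their average by $\chi^2$-divergence, the capacity of this channel is at most
$$\int\frac{(\varphi_+-\varphi_-)^2}{2(\varphi_++\varphi_-)}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le4\int\big((\sqrt\varphi)'\big)^2=\frac{\pi^2}m.$$
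The chain rule gives
$$I(B;\mathcal H)\le T_0(\log(2q)+10)\le qm/50.\tag{14}$$

**Small losses require information.** Fix one of the $r$ positions within a phase. Let $x^j$ be the play at that position in phase $j$, with scaled coordinates $(z^j,y^j)$.

Obtain $\bar z^j$ from $z^j$ by replacing its first $j$ coordinates with $\omega_{\le j}$. The rows of $B$ have norm $\sqrt m$, so
$$\|y^j-B\bar z^j\|_\infty\le h_j(x^j).$$
For $j\ge2$, put $a^j=\bar z^j-\bar z^{j-1}$. This vector vanishes on coordinates below $j$. Define the event
$$E_j=\Big\{|a^j_j|\ge1\ \text{ and }\ \|Ba^j-(y^j-y^{j-1})\|_\infty<1\Big\},$$
and let $Y=\sum_{j=2}^m\mathbf 1_{E_j}$.

The sign $\omega_j$ is independent of $x^{j-1}$, so $|a_j^j|\ge1$ with probability at least $1/2$. The second condition holds whenever $h_j(x^j)$ and $h_{j-1}(x^{j-1})$ are both below $1/2$. By Markov's inequality,
$$\mathbb EY\ge\frac m4-4\sum_{j=1}^m\mathbb Eh_j(x^j).\tag{15}$$

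Now keep $\mathcal H$ fixed and replace $B$ by an independent copy. The event $E_j$ depends only on columns $j,\dots,m$. Condition on the columns after $j$. If $|a^j_j|\ge1$, then in each row at most one of the two signs in column $j$ satisfies the strict inequality. So $E_j$ has conditional probability at most $2^{-q}$.

Revealing the columns in reverse order gives $\mathbb E\,2^{qY}\le2^m$ under the product law. The variational formula for relative entropy and (14) then give, under the true law,
$$\mathbb EY\le\frac{I(B;\mathcal H)+m\log2}{q\log2}\le\frac m{16}.$$
Together with (15), this yields $\sum_j\mathbb Eh_j(x^j)\ge3m/64$. We sum over the $r$ positions. Since $\xi_t$ is centered and independent of $x_t$, the learner's expected total loss is at least $3T_0/64$.

**The comparator.** The point with $z=\omega$, $y=B\omega$ and remaining coordinates zero makes every $h_j$ vanish. It lies in the unit ball when $\|B\omega\|^2\le4qm$.

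Since $\mathbb E\exp(\langle B_i,\omega\rangle^2/(4m))\le\sqrt2$, this condition fails with probability at most $e^{-q/2}$. In that case we use the origin, where $h_j\le m$. The comparator is independent of the $\xi_t$, so for large $d$,
$$\mathbb E[\mathrm{Reg}_T]\ge3T_0/64-T_0me^{-q/2}\ge T_0/32.$$
Multiply the losses by $G/G_0$ and fix a realization by averaging. This proves the first claim.

**The additive term.** Take $m=\lfloor c\sqrt d/(4\alpha\log d)\rfloor$, where $c\le1$ is the constant of the first claim. The assumed guarantee gives
$$2A\ge\frac{c\sqrt{dm}}{\log d}-2\alpha m^{3/2}\ge\frac{c\sqrt{dm}}{2\log d},$$
which is the stated bound. ∎

## D Omitted Details for Section 4

*Proof of Corollary 1.* The triangle inequality gives $\mathbb EV_T\le6\tilde\sigma_{1:T}^2+3\Sigma_{1:T}^2$. Apply Theorem 2 conditionally on the losses, and then use Jensen's inequality.

For the lower bound, fix only $(B,\omega)$ by averaging in Appendix C.5. The losses are then independent. Before rescaling, they satisfy
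$$\tilde\sigma_{1:T}^2+\Sigma_{1:T}^2\le10m^3T_0+G_0^2\le m^3G_0^2.$$
The last step of that proof therefore applies with $\tilde\sigma_{1:T}^2+\Sigma_{1:T}^2$ in place of $V_T$. ∎

## E Supporting Facts

**Fact 1** [Brascamp and Lieb, 1976]. A density proportional to $e^{-\phi}$ on a convex body, with $\phi$ being $\alpha$-strongly convex, has covariance at most $I/\alpha$.

**Fact 2** [Lovász and Vempala, 2007]. Linear images of log-concave distributions are log-concave. A centered real log-concave variable $Y$ with variance $s^2$ satisfies $\Pr(|Y|>ts)\le e^{1-t}$ for $t\ge1$. Integrating this bound and applying Hölder's inequality gives $\mathbb E|Y|\ge cs$. It also gives $\mathbb E[Y^2e^{2|Y|}]\le Cs^2$ when $s\le1/4$.

**Fact 3** (Golden–Thompson). For symmetric matrices $A$ and $B$, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**Fact 4** (Minkowski–Radon). A convex body $\mathcal X\subset\mathbb R^d$ with centroid $0$ satisfies $-\mathcal X\subseteq d\,\mathcal X$.
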